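# A SHORT PROOF OF A CORRECTED RISK EXPANSION FOR COPULA-BASED ESTIMATORS OF RANK-TRACKING PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Wu and Wu (2024) state consistency, bias and variance results for a two-step copula-based estimator of rank-tracking probabilities. We show that their consistency and bias statements are false under the printed assumptions alone. We then give a short, self-contained proof of their conclusions, conditional on the visit times, under amended assumptions. The main amendment is $mh^2\to\infty$, where $h$ is the bandwidth and $m$ is the smallest number of subjects behind a raw estimate. This rate cannot be weakened. We also assume a compact parameter set with a unique nondegenerate optimum, three derivatives of the log copula density with logarithmic growth, a regular sparse design, a polynomially decreasing bandwidth, and at most one visit per subject in each kernel window. The proof compares the raw estimates with independent estimates that use the true margins, and needs no limit theory for rank statistics.

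*Key words and phrases:* Dynamic copula model, longitudinal study, pseudo-likelihood, rank-tracking probability, two-step smoothing.

## 1. Introduction

Longitudinal studies often ask whether a subject with an elevated risk factor at one age will still have it at a later age. Wu and Tian (2013) measured this persistence by the rank-tracking probability (RTP). Zhang, Wu and Wu (2024), henceforth ZWW, estimate the RTP by fitting a copula at each pair of design time points and smoothing the fitted probabilities. Their main result, Theorem 3, gives the consistency, bias and variance of this estimator. Their Theorem 4 extends it to a selected copula model.

Smoothing raw estimates is a familiar device in longitudinal analysis (Fan and Zhang (2000)). The raw step here is the pseudo-likelihood method of Genest, Ghoudi and Rivest (1995); see also Tsukahara (2005). Segers (2015) studied copula estimators whose margins come from larger samples. Acar, Craiu and Yao (2011), Abegaz, Gijbels and Veraverbeke (2012) and Muia (2026) treated varying copula parameters by smoothing the likelihood itself.

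However, a limit theorem for one raw estimate controls neither its mean nor its covariance with other raw estimates that share its ranks. The mean is a real obstacle. We give an example that satisfies assumptions C1–C7 of ZWW and in which the estimator is inconsistent. Their Theorem 3 therefore cannot be proved exactly as printed, and we do not claim to do so. We prove its conclusions, and those of their Theorem 4, under the amended assumptions C1′–C7′ below. Only the new condition $mh^2\to\infty$ is shown to be necessary. The other changes, listed in Section 5, are restrictions of our result.

The proof rests on one comparison. With the true margins in place of the ranks, the raw estimates near the target would be independent. Using ranks changes each of them slightly, and each subject affects only one row and one column of the array of estimates. A variance inequality then handles all the covariances at once. That inequality is a weighted form of the variance drop lemma of Madiman and Barron (2007), which goes back to Hoeffding (1948). The perturbation argument for a maximizer and the kernel expansion are also standard.

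ZWW first establish asymptotic normality of the raw estimators, and treat known and selected models in separate theorems. We need no such limit theorem, no empirical process theory and no covariance calculation, and one argument covers both cases. Their proofs are in an online supplement that we have not seen, so this comparison is with the route described in their main text.

Section 2 describes the data, and Section 3 states the estimators and theorems. Section 4 gives the counterexample, and Section 5 discusses the scope. The Supplementary Material, included below, contains all proofs.

## 2. Data Structure and RTPs

### 2.1. Observations at design time points

We observe $n$ independent copies $Y_i$ of a process $Y$ with continuous marginal distributions. Subject $i$ is seen at $n_i$ of the design time points $t_{(1)},\dots,t_{(J)}$, and $N=\sum_i n_i$. The design may change with $n$. Visit times are fixed, or are independent of the outcomes and conditioned on.

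Let $\mathscr F_g$ be the set of subjects seen at $t_{(g)}$, and let $n_g\ge1$ be its size. A *cell* is a pair $a=(g,k)$. It has location $\tau_a=(t_{(g)},t_{(k)})$ and contains the $n_a$ subjects in $\mathscr F_g\cap\mathscr F_k$.

Fix a target $t=(t_1,t_2)$ with $t_1<t_2$, and define the windows $T_l=[t_l-h,t_l+h]$. From now on, $a$ ranges over the nonempty cells with $\tau_a\in T_1\times T_2$. Cells with the same $g$ form a *row*, and cells with the same $k$ form a *column*. Put
$$m=\min_a n_a,\qquad q=\min\{n_g:t_{(g)}\in T_1\cup T_2\}.$$

### 2.2. The RTPs

Let $S_u(y)=P\{Y(u)>y\}$. For $\tau=(\tau_1,\tau_2)$, let $D_\tau$ be the joint distribution function of the uniform variables $S_{\tau_1}(Y(\tau_1))$ and $S_{\tau_2}(Y(\tau_2))$. Given threshold curves $y_1,y_2$, write $p_l(u)=S_u(y_l(u))$. Given $\alpha_1,\alpha_2\in(0,1)$, write $P(\tau)=D_\tau(1-\alpha_1,1-\alpha_2)$. The threshold-based and quantile-based RTPs are
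$$RTP_A=\frac{D_t(p_1(t_1),p_2(t_2))}{p_1(t_1)},\qquad RTP_\alpha=\frac{P(t)}{1-\alpha_1}.$$

## 3. Copula-based Smoothing Estimation

### 3.1. Estimation with a known or selected copula model

Each of finitely many candidate families is indexed by a compact interval. Shift these intervals to make them disjoint, and call their union $\Theta$. Selecting a family and its parameter by pseudo-likelihood is then a single maximization over $\Theta$. A known model is the case of one interval.

Let $C_\theta$ have density $c_\theta$, and put $\ell(\theta,s)=\log c_\theta(s)$. Primes on functions denote derivatives in $\theta$. Define
$$\widehat U_{ig}=\frac{\#\{j\in\mathscr F_g:Y_j(t_{(g)})\ge Y_i(t_{(g)})\}}{n_g+1},\qquad
\widehat L_a(\theta)=\frac1{n_a}\sum_{i\in\mathscr F_g\cap\mathscr F_k}\ell(\theta,\widehat U_{ig},\widehat U_{ik}).$$
The weak inequality keeps $\widehat U_{ig}$ positive. Let $\widehat\theta_a$ be the smallest maximizer of $\widehat L_a$. With $G(\theta)=C_\theta(1-\alpha_1,1-\alpha_2)$, the raw quantile-based estimate is $\widetilde P_a=G(\widehat\theta_a)$.

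### 3.2. Smoothing estimators

Let $v_a=(\tau_a-t)/h$ and $K(v)=K_1(v_1)K_2(v_2)$. Take weights $w_a\propto n_aK(v_a)$ and $W_g\propto n_gK_1((t_{(g)}-t_1)/h)$, each summing to one. Let $\widetilde p_{lg}$ be the proportion of $\mathscr F_g$ whose outcome at $t_{(g)}$ exceeds $y_l(t_{(g)})$. The estimators of ZWW, with a common bandwidth, are
$$\widehat{RTP}_A=\frac{\sum_a w_aC_{\widehat\theta_a}(\widetilde p_{1g},\widetilde p_{2k})}{\sum_gW_g\widetilde p_{1g}},\qquad
\widehat{RTP}_\alpha=\frac{\sum_aw_a\widetilde P_a}{1-\alpha_1}.$$

### 3.3. Asymptotic properties

Let $L_\tau(\theta)=\int\ell(\theta,s)\,dD_\tau(s)$. Write $\theta(\tau)$ for its maximizer, and put $P^*(\tau)=G(\theta(\tau))$. Our assumptions are numbered in parallel with those of ZWW. Limits are taken as $n\to\infty$, and $M$ denotes a constant that may change between appearances.

**C1′.** As a function of $(\theta,x_1,x_2)$, where $x_l=\log\{s_l/(1-s_l)\}$, $\ell$ is three times continuously differentiable. For some $\kappa$, it and its partial derivatives of order at most three are bounded in absolute value by $M(1+|x|)^\kappa$.

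**C2′.** The map $\tau\mapsto D_\tau$ is weakly continuous at $t$. The maximizer $\theta(t)$ is unique and interior to $\Theta$, and $L_t''(\theta(t))<0$.

**C3′.** $P^*$ is twice continuously differentiable near $t$. For the threshold-based RTP, $p_l$ is continuous at $t_l$ and $p_1(t_1)>0$.

**C4′.** The design has a density $f$ that is positive and continuously differentiable near $t$. That is, for $\varphi=K,\ K^2,\ v_lK$ and $v_jv_lK$,
$$\frac1{Nh^2}\sum_an_a\varphi(v_a)=\int\varphi(v)f(t+hv)\,dv+o(1),$$
with error $o(h)$ when $\varphi=v_lK$. The design is also sparse: the sum of the $n_a$ over any row or column is at most $Mhq$.

**C5′.** $K_1$ and $K_2$ are bounded symmetric densities supported on $[-1,1]$. We write $\mu_l=\int u^2K_l(u)\,du$ and $R(K)=\int K^2$.

**C6′.** $mh^2\to\infty$, and $h=O(N^{-\varepsilon})$ for some $\varepsilon>0$.

**C7′.** No subject has two visits in the same window $T_l$.

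For a smooth function $Q$ of two time points, put
$$B(Q)=\sum_{l=1}^2\mu_l\left\{\frac{\partial_lQ(t)\,\partial_lf(t)}{f(t)}+\frac12\partial_l^2Q(t)\right\}.$$
The first theorem is the corrected form of Theorem 3 of ZWW.

**Theorem 1.** *Suppose that $\Theta$ indexes one identifiable family, and that $D_\tau=C_{\theta(\tau)}$ for $\tau$ near $t$. Suppose that $\theta(\cdot)$ is continuous at $t$, that $\theta(t)$ is interior, and that $I(t)=\int\ell'(\theta(t),s)^2dD_t(s)>0$. If C1′ and C3′–C7′ hold, then $\widehat{RTP}_A\xrightarrow{P}RTP_A$, $\widehat{RTP}_\alpha\xrightarrow{P}RTP_\alpha$, and*
$$\operatorname{Bias}\big[\widehat{RTP}_\alpha\big]=\frac{h^2B(P)}{1-\alpha_1}+o(h^2),\tag{3.1}$$
$$\operatorname{Var}\big[\widehat{RTP}_\alpha\big]=\frac{\sigma^2(t)R(K)}{(1-\alpha_1)^2Nh^2f(t)}+o\Big(\frac1{Nh^2}\Big),\tag{3.2}$$
*where $\sigma^2(t)=G'(\theta(t))^2/I(t)$.*

The second theorem allows a selected, possibly misspecified, model.

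**Theorem 2.** *Under C1′–C7′,*
$$\widehat{RTP}_A\xrightarrow{P}\frac{C_{\theta(t)}(p_1(t_1),p_2(t_2))}{p_1(t_1)},\qquad \widehat{RTP}_\alpha\xrightarrow{P}\frac{P^*(t)}{1-\alpha_1},$$
$$\operatorname{Bias}\big[\widehat{RTP}_\alpha\big]=\frac{h^2B(P^*)+P^*(t)-P(t)}{1-\alpha_1}+o(h^2),$$
*and (3.2) holds with*
$$\sigma^2(\tau)=\gamma(\tau)^2\int\ell'(\theta(\tau),s)^2\,dD_\tau(s),\qquad\gamma(\tau)=-\frac{G'(\theta(\tau))}{L_\tau''(\theta(\tau))}.$$

**Remark 1.** The proof shows that $n_a\operatorname{Var}\widetilde P_a\to\sigma^2(t)$. Thus $\sigma^2$ is the asymptotic variance of a raw estimate, as in ZWW. In C4′, $f$ counts pairs of visits per observation. If $f$ is instead the probability density of ordered pairs of visits, then $N$ in (3.2) must be replaced by $\sum_in_i(n_i-1)$.

**Remark 2.** Condition C1′ holds for the Frank, Clayton and Gumbel families, on compact intervals of $\theta\ne0$, $\theta>0$ and $\theta>1$, respectively. It requires one more derivative than C1 of ZWW. On the other hand, C1 requires $\partial\ell/\partial s_l$ to be integrable, which fails for Clayton and Gumbel.

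**Remark 3.** Consider the Epanechnikov kernel and an equally spaced design with mesh $\delta$. Suppose that $n_g\ge N\delta/M$ and, uniformly in the windows, $n_a=c_nN\delta^2\{f(\tau_a)+o(h)\}$ with $c_n\to1$. Then C4′ holds if $\delta^2=o(h^3)$. The optimal rate $h\asymp N^{-1/6}$ is therefore covered when $N^{-1/3}\ll\delta\ll N^{-1/4}$.

## 4. Necessity of the Cell-Size Condition

Let the variables $Y(u)$, $u\in[0,1]$, be independent and uniform, let $0<t_1<t_2<1$, and take $\alpha_1=\alpha_2=1/2$. Use the copula model
$$c_\theta(s)=1+\theta\cos(2\pi s_1)\cos(2\pi s_2)+\theta^2\cos(\pi s_1)\cos(\pi s_2),\qquad|\theta|\le1/2.$$
The model is correct, with $\theta(\tau)=0$ and $RTP_\alpha=1/2$.

Take design points $1/J,\dots,J/J$, the Epanechnikov kernel, and $h=J^{-1/3}$. To each pair of design points more than $2h$ apart, assign $m$ subjects who are seen at exactly those two times.

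**Proposition 1.** *Suppose that $mh^2$ is bounded. Then this example satisfies C1–C7 of ZWW, and every assumption of Theorem 1 except $mh^2\to\infty$. However, for some $c>0$ and all large $J$,*
$$\operatorname{Bias}\big[\widehat{RTP}_\alpha\big]\ge c/m.$$

Here $B(P)=0$, so (3.1) would give a bias of $o(h^2)$. It therefore fails for $m=\lceil h^{-2}\rceil$, although every cell grows without bound. For $m=1$, the estimator is bounded and its bias does not vanish, so it is inconsistent.

## 5. Discussion

Smoothing averages out the noise in the raw estimates, but not their bias, which can be of order $1/m$. This is why $nh^2\to\infty$ is not enough. Okui and Yanagi (2020) meet a similar condition when they smooth estimates from panel data.

Our other departures from ZWW are as follows.

- We specify what they leave implicit: identifiability, smoothness in time, and the relation of $f$ to a sparse discrete design.
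- We assume a compact parameter set and a bounded kernel, and we replace C1 by C1′.
- We exclude bandwidths that decrease more slowly than every power of $N$.
- Condition C7′ follows from a gap of more than $2h$ between visits, whereas their C7 asks only for more than $h$.
- Our moments are conditional on the visit times.

We do not claim that these restrictions are all necessary.

## Supplementary Material

### S1. Three lemmas

Write $\|F\|=\max_{j\le2}\sup_\Theta|F^{(j)}|$, and let $\theta[F]$ be the smallest maximizer of $F$. All bounds are for large $n$ and are uniform in $a$.

Under every copula, $x_1$ and $x_2$ have the logistic distribution. Each moment of the envelope in C1′ is therefore bounded uniformly over copulas. This has two consequences.

(a) The derivatives of $L_\tau$ up to order three can be taken under the integral sign and are uniformly bounded. Under C2′, as $\tau\to t$, we have $\|L_\tau-L_t\|\to0$ and $\int\ell'^2dD_\tau\to\int\ell'^2dD_t$ uniformly in $\theta$. Indeed, weak convergence and uniform integrability give convergence at each $\theta$, and equicontinuity makes it uniform.

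(b) For $j\le3$, $c_\theta^{(j)}$ is $c_\theta$ times a polynomial in the $\theta$-derivatives of $\ell$, so $\int|c_\theta^{(j)}|\le M$. By Fubini's theorem, $C_\theta(s)$ has two continuous, uniformly bounded $\theta$-derivatives, obtained under the integral sign. Copulas are Lipschitz in $s$, so $C_\theta(s)$ is Lipschitz in $(\theta,s)$.

**Lemma 1.** *There is an $r>0$ such that every $F\in C^2(\Theta)$ with $\|F-L_t\|\le r$ has a unique maximizer and satisfies, for all $Z\in C^2(\Theta)$,*
$$|\theta[F+Z]-\theta[F]|\le M\|Z\|.\tag{S.1}$$
*If, in addition, $F=L_\tau$, then $|\gamma(\tau)|\le M$ and*
$$\big|G(\theta[L_\tau+Z])-P^*(\tau)-\gamma(\tau)Z'(\theta(\tau))\big|\le M\|Z\|^2.\tag{S.2}$$

*Proof.* By C2′, there is an interval $\Theta_0$ around $\theta(t)$ on which $L_t''\le-2\beta<0$. For small $r$, every function within $2r$ of $L_t$ has second derivative at most $-\beta$ on $\Theta_0$, and attains its maximum only in the interior of $\Theta_0$. This gives uniqueness and the bound on $\gamma$.

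If $\|Z\|>r$, both inequalities follow from the boundedness of $\Theta$ and $G$. Otherwise, $\theta_0=\theta[F]$ and $\theta_1=\theta[F+Z]$ are critical points in $\Theta_0$, so
$$F'(\theta_1)-F'(\theta_0)=-Z'(\theta_1).$$
The left side has absolute value at least $\beta|\theta_1-\theta_0|$, which proves (S.1). When $F=L_\tau$, expanding both sides at $\theta_0$ and using (a) gives
$$F''(\theta_0)(\theta_1-\theta_0)=-Z'(\theta_0)+O(\|Z\|^2).$$
Expanding $G$ by (b) gives (S.2). ∎

Let $L_a^\circ$ be $\widehat L_a$ with each $\widehat U_{ig}$ replaced by $S_{t_{(g)}}(Y_i(t_{(g)}))$, and likewise for $k$. Put
$$Z_a=L_a^\circ-L_{\tau_a},\qquad R_a=\widehat L_a-L_a^\circ.$$

**Lemma 2.** *For each $p\ge2$, $E\|Z_a\|^p\le M_pn_a^{-p/2}$. For some constant $\nu\ge0$,*
$$E\|R_a\|^2+\sup_\theta|ER_a'(\theta)|\le\lambda:=M(\log N)^\nu/q.$$

*Proof.* We use the inequality of Marcinkiewicz and Zygmund (1937). For $p\ge2$, the mean of $j$ independent copies of a centered variable $\eta$ has $p$th absolute moment at most $M_pj^{-p/2}E|\eta|^p$. It applies to $Z_a^{(i)}(\theta)$ for each $\theta$ and $i\le3$. Since $\|Z_a\|\le M\sum_{i\le3}\int_\Theta|Z_a^{(i)}|$, the first claim follows from Jensen's inequality.

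By convexity, it suffices to prove the second claim for the contribution of one subject,
$$\rho(\theta)=\ell(\theta,\widehat U)-\ell(\theta,U).$$
Here $U=(U_1,U_2)$ is the subject's pair of true uniform variables. Let $x$ and $\widehat x$ be the logits of $U$ and $\widehat U$. Always $|\widehat x_l|\le\log N$. Write $\lesssim$ for an inequality up to a constant and a power of $\log N$.

Let $\mathcal B$ be the event that $U_1$ and $U_2$ both lie in $[1/q,1-1/q]$. Its complement has probability at most $4/q$, and $x$ has exponential tails. By C1′, the complement contributes $\lesssim1/q$ to each expectation.

On $\mathcal B$, we also have $|x_l|\le\log N$. Put $V_l=U_l(1-U_l)$ and $\xi_l=(\widehat U_l-U_l)/V_l$. Then
$$\widehat x_l-x_l=\log\{1+(1-U_l)\xi_l\}-\log(1-U_l\xi_l).$$
Hence $|\widehat x_l-x_l|\lesssim|\xi_l|$ and $|\widehat x_l-x_l-\xi_l|\lesssim\xi_l^2$. This follows by Taylor's theorem when $|\xi_l|\le1/2$, and from $|\widehat x_l-x_l|\le2\log N$ otherwise. By C1′, on $\mathcal B$,
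$$\|\rho\|\lesssim|\xi|,\qquad|\nabla_x\ell'(\theta,U)|\lesssim1,\qquad|\rho'(\theta)-\nabla_x\ell'(\theta,U)\cdot\xi|\lesssim|\xi|^2.\tag{S.3}$$

Given $U$, the variable $(n_g+1)\widehat U_1-1$ is binomial$(n_g-1,U_1)$, and similarly for $\widehat U_2$. Thus $\widehat U_l-U_l$ has conditional mean at most $1/q$ in absolute value, and conditional variance at most $V_l/q$. Since $qV_l\ge1/2$ on $\mathcal B$,
$$|E(\xi_l\mid U)|+E(\xi_l^2\mid U)\le\frac4{qV_l}\quad\text{on }\mathcal B.$$
Finally, $E(1_{\mathcal B}/V_l)\le2\log q$. Taking expectations in (S.3) completes the proof. ∎

**Lemma 3.** *Let the $X_a$ be square-integrable functions of the subjects' data. Suppose that, for each subject, the $X_a$ that depend on that subject have total weight $\sum w_a\le\omega$. Then*
$$\operatorname{Var}\Big(\sum_aw_aX_a\Big)\le\omega\max_a\operatorname{Var}X_a.$$

*Proof.* Let $\Delta_iX=E(X\mid Y_1,\dots,Y_i)-E(X\mid Y_1,\dots,Y_{i-1})$. By independence, $\Delta_iX_a=0$ if $X_a$ does not depend on subject $i$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give
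$$\operatorname{Var}\Big(\sum_aw_aX_a\Big)=\sum_iE\Big(\sum_aw_a\Delta_iX_a\Big)^2\le\omega\sum_aw_a\sum_iE(\Delta_iX_a)^2=\omega\sum_aw_a\operatorname{Var}X_a.\qquad∎$$

### S2. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* By (a), eventually $\|L_{\tau_a}-L_t\|\le r/2$ for every $a$. By C4′, $n_a\le Mhq$. Hence C6′ gives
$$n_a\lambda\le Mh(\log N)^\nu\to0.\tag{S.4}$$
Also, C4′ and the symmetry of the kernel give $\sum_an_aK(v_a)\sim Nh^2f(t)$ and
$$\sum_aw_av_{al}=h\mu_l\frac{\partial_lf(t)}{f(t)}+o(h),\qquad\sum_aw_av_{aj}v_{al}=\mu_l1_{[j=l]}+o(1).\tag{S.5}$$

*Bias.* Apply (S.2) with $Z=Z_a+R_a$. Since $EZ_a'(\theta)=0$, Lemma 2 and (S.4) yield
$$E\widetilde P_a-P^*(\tau_a)=O(1/m+\lambda)=O(1/m)=o(h^2).$$
A second-order Taylor expansion and (S.5) give
$$\sum_aw_aP^*(\tau_a)=P^*(t)+h^2B(P^*)+o(h^2).$$
The two displays prove the bias formula.

*Variance with the true margins.* Let $P_a^\circ=G(\theta[L_a^\circ])$. By (S.2) and Lemma 2,
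$$P_a^\circ-P^*(\tau_a)=\gamma(\tau_a)Z_a'(\theta(\tau_a))+\text{a remainder of }L^2\text{ norm }O(1/n_a).$$
The leading term has variance $\sigma^2(\tau_a)/n_a$, and $\sigma^2$ is continuous at $t$ by (a) and (S.1). Thus $n_a\operatorname{Var}P_a^\circ\to\sigma^2(t)$.

By C7′, different cells contain different subjects, so the $P_a^\circ$ are independent. Therefore
$$\operatorname{Var}\Big(\sum_aw_aP_a^\circ\Big)=\{\sigma^2(t)+o(1)\}\frac{\sum_an_aK(v_a)^2}{\{\sum_an_aK(v_a)\}^2}=\frac{\sigma^2(t)R(K)+o(1)}{Nh^2f(t)}.\tag{S.6}$$

*The effect of the ranks.* Let $X_a=\widetilde P_a-P_a^\circ$. If $\|Z_a\|\le r/2$, then (S.1) with $F=L_a^\circ$ gives $|X_a|\le M\|R_a\|$. In all cases $|X_a|\le1$. By Lemma 2 and Markov's inequality,
$$EX_a^2\le M\lambda+M_pm^{-p/2}=O(\lambda).$$
For the last step, take $p\ge\max(2,1/\varepsilon)$, so that $m^{-p/2}=O(h^p)=O(1/N)$, and recall that $q\le N$. Together with (S.4), this bound also proves the limit in Remark 1.

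The variable $X_a$ depends only on the subjects in $\mathscr F_g\cup\mathscr F_k$. By C7′, each subject therefore affects at most one row and one column. By C4′ and C5′, these have total weight $\omega=O\{hq/(Nh^2)\}$. Lemma 3 gives
$$\operatorname{Var}\Big(\sum_aw_aX_a\Big)=O\Big(\frac{hq\lambda}{Nh^2}\Big)=O\Big(\frac{h(\log N)^\nu}{Nh^2}\Big)=o\Big(\frac1{Nh^2}\Big).$$
Now (3.2) follows from (S.6) and the triangle inequality for standard deviations.

*Consistency.* Since $Nh^2\ge mh^2\to\infty$, the bias and variance formulas give the limit of $\widehat{RTP}_\alpha$.

For $\widehat{RTP}_A$, (S.1), (a) and Lemma 2 give $E|\widehat\theta_a-\theta(t)|\le ME\|\widehat L_a-L_t\|\to0$. For $t_{(g)}\in T_l$, the proportion $\widetilde p_{lg}$ has variance at most $1/(4q)$, and its mean tends to $p_l(t_l)$. By (b), the terms averaged in the numerator converge uniformly in $L^1$ to $C_{\theta(t)}(p_1(t_1),p_2(t_2))$. Those in the denominator converge uniformly in $L^1$ to $p_1(t_1)>0$. The weighted averages have the same limits, and their ratio converges in probability. ∎

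*Proof of Theorem 1.* By (b), $D_\tau=C_{\theta(\tau)}$ is weakly continuous at $t$. By Jensen's inequality and identifiability, the true parameter is the unique maximizer of $L_\tau$. Hence $P^*=P$ near $t$. Differentiating $\int c_\theta=1$ twice, as (b) permits, gives $L_t''(\theta(t))=-I(t)<0$. Thus C2′ holds, and Theorem 2 applies with $\sigma^2(t)=G'(\theta(t))^2/I(t)$. ∎

### S3. Proof of Proposition 1

The model is identifiable and smooth on the closed square, with $c_\theta\ge1/4$ and $I(t)=1/4$. The margins do not depend on time. The design has
$$N=2n=mJ^2\{1+O(h)\},\qquad n_a=m,\qquad q\ge mJ/2.$$
It satisfies Remark 3 with $f=1$ and $\delta=h^3$. Visits are more than $2h$ apart, $nh^2\to\infty$, and $N=O(h^{-8})$. This verifies the assumptions.

Direct integration gives $G(\theta)=1/4+\theta^2/\pi^2$, so
$$\operatorname{Bias}\big[\widehat{RTP}_\alpha\big]=\frac2{\pi^2}\sum_aw_aE\widehat\theta_a^{\,2}.$$
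We have $|\widehat L_a'(0)|\le M|\widehat\theta_a|$. At an interior maximizer, this follows from $\widehat L_a'(\widehat\theta_a)=0$ and the boundedness of $\ell''$. At an endpoint, it follows from $|\widehat L_a'(0)|\le1$.

The score $\ell'(0,s)=\cos(2\pi s_1)\cos(2\pi s_2)$ is Lipschitz, and $E|\widehat U-U|^2\le M/q$. Hence $\widehat L_a'(0)$ is within $O(q^{-1/2})=o(m^{-1/2})$, in $L^2$, of $(L_a^\circ)'(0)$. The latter has $L^2$ norm $1/(2\sqrt m)$. Thus $E\widehat\theta_a^{\,2}\ge c/m$ for some $c>0$.

The argument is unchanged if the ranks are defined with a strict inequality, as in ZWW. ∎

### S4. Verification of Remarks 2 and 3

For the Frank family, $\ell$ is smooth on the closed square, which implies C1′. For the other two families, put $z_l=-\log s_l$ and $\zeta=(z_1^\theta+z_2^\theta)^{1/\theta}$. The Clayton and Gumbel log densities are, respectively,
$$\log(1+\theta)+(1+\theta)(z_1+z_2)-(2+1/\theta)\log(e^{\theta z_1}+e^{\theta z_2}-1),$$
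$$z_1+z_2-\zeta+(\theta-1)\log(z_1z_2)+(1-2\theta)\log\zeta+\log(\zeta+\theta-1).$$
As functions of $x_l$, both $z_l$ and $\log z_l$ have at most linear growth and bounded derivatives. The same is true of $\log(e^u+e^{u'})$ on $\mathbb R^2$, and of $\log(e^u+e^{u'}-1)$ on $[0,\infty)^2$. Since $\zeta\le z_1+z_2$ for $\theta\ge1$, the chain rule gives C1′.

If $\partial\ell/\partial s_1$ is integrable under $C_\theta$, then $\iint|\partial c_\theta/\partial s_1|<\infty$. The conditional density $c_\theta(s_1,\cdot)$ then converges in $L^1$ as $s_1\to0$ and as $s_1\to1$. But the conditional law tends to a point mass as $s_1\to0$ for Clayton, and as $s_1\to1$ for Gumbel. So C1 fails for these families.

For Remark 3, write $f(\tau_a)=f(t)+h\nabla f(t)\cdot v_a+o(h)$. The sums in C4′ then reduce to products of one-dimensional Riemann sums with step $\delta/h$. Their integrands are compactly supported and absolutely continuous, with derivatives of bounded variation. The errors are therefore $O(\delta^2/h^2)=o(h)$. Each row or column has $O(h/\delta)$ cells, so its total count is $O(N\delta h)=O(hq)$.
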